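# A Short Proof of the Sample Complexity of Pseudo-Spherical Contrastive Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-spherical contrastive divergence (PS-CD) trains an energy-based model with a gradient estimator made of two self-normalized averages. Yu, Song, Song and Ermon bounded its sample complexity by reduction to a vector Bernstein inequality. In this paper, we prove their theorem in about half a page, with a better constant, using only the definition of convexity and Markov's inequality. One more use of convexity lowers the factor $e^{8\gamma K}$ in their bound to $e^{2\gamma K}$, which we show is optimal. We also recover their convergence theorem and remove its additive noise term.

## 1 Introduction

An energy-based model (EBM) specifies a density only up to normalization, so its training gradients must usually be estimated from samples. In contrastive divergence [1], the estimate is a difference of two ordinary averages. PS-CD [2] replaces the likelihood by a family of scores indexed by $\gamma$, and both averages then carry random, self-normalized weights. The resulting estimator is biased, and one needs to know how many samples make it accurate.

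The central guarantee for PS-CD answers this question [2, Theorem 4]. Suppose $\gamma>0$, the energy is bounded by $K$, and its parameter gradient is bounded by $L$. Then the estimation error is at most $\epsilon$ with probability at least $1-\delta$ whenever

$$
N\ \ge\ \frac{32L^2e^{8\gamma K}\,\bigl(1+4\log(2/\delta)\bigr)}{\epsilon^2}.\tag{1}
$$

We regard this as the main theorem of [2], since it quantifies the consistency result there and underlies all the convergence results. Its difficulty is that (1) is both logarithmic in $1/\delta$ and free of the number of parameters. Chebyshev's inequality misses the first property, and a union bound over coordinates misses the second. The proof in [2] obtains both by importing a vector Bernstein inequality [3, 4], which itself rests on martingale concentration.

In this paper, we prove the theorem directly. We center each weighted average at its limit and bound the hyperbolic cosine of the norm of the resulting sum, one sample at a time. The argument is about as long as the textbook proof of the scalar Hoeffding inequality, and all of it appears in Appendix A. Section 4 gives refinements and consequences that the main proof does not need. Section 5 identifies the ingredients that were already known.

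## 2 Preliminaries

### 2.1 Energy-Based Models and the $\gamma$-Score

Let $p$ be the data distribution on $\mathcal X\subset\mathbb R^m$. Let $E_\theta(x)$ be an energy that is differentiable in $\theta$ on an open set $\Theta\subset\mathbb R^d$, and suppose that $q_\theta\propto e^{-E_\theta}$ is normalizable. PS-CD minimizes the negative $\gamma$-score

$$
\mathcal L(\theta)=-\frac1\gamma\log\mathbb E_p\bigl[e^{-\gamma E_\theta}\bigr]+\frac1{\gamma+1}\log\int_{\mathcal X}e^{-(\gamma+1)E_\theta(x)}\,dx .
$$

We allow any $\gamma\notin\{0,-1\}$ and keep the hypothesis of [2]. All norms are Euclidean.

**Assumption 1.** There are $K,L>0$ such that $|E_\theta(x)|\le K$ and $\|\nabla_\theta E_\theta(x)\|\le L$ for all $x$ and $\theta$.

### 2.2 The Gradient and Its Estimator

Fix $\theta$ and write

$$
f=\nabla_\theta E_\theta,\qquad R=e^{2|\gamma|K},\qquad w=e^{-\gamma E_\theta-|\gamma|K}\in[1/R,\,1].
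$$

For a probability distribution $\nu$ on $\mathcal X$, define the weighted mean

$$
\mu(\nu)=\frac{\mathbb E_\nu[wf]}{\mathbb E_\nu[w]},\qquad\text{so that}\qquad\|\mu(\nu)\|\le L .
$$

Differentiating under the integrals gives the gradient formula of [2, Theorem 2]:

$$
g:=\nabla\mathcal L(\theta)=\frac{\mathbb E_p[e^{-\gamma E_\theta}f]}{\mathbb E_p[e^{-\gamma E_\theta}]}-\frac{\int e^{-(\gamma+1)E_\theta}f\,dx}{\int e^{-(\gamma+1)E_\theta}\,dx}=\mu(p)-\mu(q_\theta).
$$

Dominated convergence justifies this step, because Assumption 1 and normalizability force $\mathcal X$ to have finite volume.

Let $p^N$ and $q_\theta^N$ be the empirical distributions of two independent batches of $N$ i.i.d. samples from $p$ and $q_\theta$. The PS-CD estimator is

$$
\widehat g=\mu(p^N)-\mu(q_\theta^N).
$$

As in [2, Theorem 3], it is consistent by the law of large numbers for its two numerators and two denominators.

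## 3 Bounding the Estimation Error by Convexity

This section states the main result and the one lemma it needs. Both are proved in Appendix A.

### 3.1 A One-Step Inequality

**Lemma 1.** *Let $Y$ be a random vector in $\mathbb R^d$ with $\mathbb EY=0$ and $\|Y\|\le\lambda$, where $\lambda>0$. For every $s\in\mathbb R^d$,*

$$
\mathbb E\cosh\|s+Y\|\le\cosh\|s\|\,\cosh\lambda .
$$

This inequality is known (see [5, Lemma 6] and Section 5). It has a very short proof because $\cosh\|s+Y\|$ is an increasing convex function of the *squared* norm. The squared norm, in turn, is controlled by the single coordinate of $Y$ along $s$, so the dimension never enters.

### 3.2 The Main Theorem

**Theorem 1.** *Under Assumption 1, for all $N\ge1$ and $\epsilon>0$,*

$$
\mathbb P\bigl(\|\widehat g-g\|>\epsilon\bigr)\le4\exp\Bigl(-\frac{N\epsilon^2}{32L^2R^2}\Bigr).
$$

*Hence, for $\delta\in(0,1)$, we have $\|\widehat g-g\|\le\epsilon$ with probability at least $1-\delta$ whenever*

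$$
N\ge\frac{32L^2e^{4|\gamma|K}\log(4/\delta)}{\epsilon^2}.\tag{2}
$$

For $\gamma>0$, condition (1) implies (2), because $\log(4/\delta)\le1+\log(2/\delta)$. Theorem 1 therefore contains [2, Theorem 4], with its constants, for every $\epsilon$ and $\delta$. It also covers negative $\gamma$, such as the value $-0.5$ used in the experiments of [2].

## 4 Further Theoretical Analysis

We now determine the correct dependence on $\gamma K$ and then turn to optimization. The proofs are in Appendix B.

### 4.1 Optimal Sample Complexity

The proof of Theorem 1 replaces the total weight of a batch by its smallest possible value. Placing the total weight inside the quantity that we iterate avoids this loss, and no separate estimate of the denominator is then needed.

**Theorem 2.** *Under Assumption 1, for all $N\ge1$ and $\epsilon>0$,*

$$
\mathbb P\bigl(\|\widehat g-g\|>\epsilon\bigr)\le4\exp\Bigl(-\frac{N\epsilon^2}{48L^2R}\Bigr).
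$$

*Thus $N\ge48L^2e^{2|\gamma|K}\log(4/\delta)/\epsilon^2$ samples suffice.*

**Proposition 1.** *Let $\gamma,L>0$ and $0<K'<K$. There are a model satisfying Assumption 1, a parameter $\theta$ and a data distribution $p$ such that, for every $N$,*

$$
\mathbb P\bigl(\|\widehat g-g\|>L/2\bigr)\ge\tfrac12\exp\bigl(-Ne^{-2\gamma K'}\bigr).
$$

Letting $K'\uparrow K$, we see that any guarantee for this estimator based on Assumption 1 alone requires $N\ge e^{2\gamma K}\log\frac1{2\delta}$ at accuracy $L/2$. The exponential factor in Theorem 2 is therefore optimal for $\gamma>0$.

### 4.2 Convergence

Consider the iteration $\theta_{t+1}=\theta_t-\eta_t\widehat g_t$ for $t=1,\dots,T$. Here $\widehat g_t$ estimates $g_t=\nabla\mathcal L(\theta_t)$ from fresh batches, whose size $N_t$ may depend on the past. As is implicit in [2], we take $\Theta$ to be convex and to contain the iterates. Write $\Delta=\mathcal L(\theta_1)-\inf\mathcal L$.

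**Assumption 2.** The gradient $\nabla\mathcal L$ is $M$-Lipschitz on $\Theta$, with $M>0$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\alpha,\delta\in(0,1)$. Suppose that, for every $t$,*

$$
0<\eta_t<\frac{2(1-\alpha)}M,\qquad \alpha^2\|g_t\|^2N_t\ge32L^2e^{4|\gamma|K}\log(4T/\delta).
$$

*Put $c_t=2(1-\alpha)\eta_t-M\eta_t^2$, and draw an independent index $Z\in\{1,\dots,T\}$ with $\mathbb P(Z=t)\propto c_t$. With probability at least $1-\delta$ over the batches,*

$$
\mathbb E_Z\|\nabla\mathcal L(\theta_Z)\|^2\le\frac{2\Delta}{\sum_{t=1}^Tc_t}.
$$

This implies [2, Theorem 5], which asks for larger batches and has the extra positive term $12\alpha ML^2e^{4\gamma K}\sum_t\eta_t^2$ in the numerator.

For a constant step $\eta\le(1-\alpha)/M$, our bound is at most $2\Delta/((1-\alpha)\eta T)$. Taking $\eta=\min\{(1-\alpha)/M,\,T^{-1/2}\}$ recovers [2, Corollary 1]. Taking $\eta=(1-\alpha)/M$ gives the faster rate $2M\Delta/((1-\alpha)^2T)$. These rates count iterations. Here, as in [2], the batches must grow as the gradient shrinks.

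## 5 Related Work

**Analysis of PS-CD.** The estimator and the statements that we reprove are due to Yu et al. [2], whose proof is the only earlier one we know. It cross-multiplies each pair of ratios, bounds the product of the denominators, applies vector Bernstein to the cross term, and combines the two batches by independence. The Bernstein inequality [3, 4] is proved by decomposing the norm into martingale differences, bounding their sizes and variances, applying a martingale tail bound, and estimating the expected norm separately. In our proof, one centering identity replaces the ratio manipulations, and Lemma 1 replaces the Bernstein inequality together with its proof.

**Concentration of Random Vectors.** Bounding a convex function by a chord is Hoeffding's device [6]. The use of $\cosh\|\cdot\|$ comes from Pinelis [7], and the tail bound that Appendix A derives for a centered sum is a case of his Theorem 3.5. His argument differentiates twice along a line, as does Luo's version [8], which also uses the power series of $\cosh\sqrt z$.

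The closest argument is that of Juškevičius and Šileikis [5]. They prove Lemma 1 in the plane, for a larger class of functions, by checking an affine majorant on a circle with a derivative computation. They reach higher dimensions through a reduction theorem, which they note is inessential. Our majorant is the same as theirs. For $\cosh$, we verify it in one line, in every dimension and without differentiation.

**Self-Normalized Importance Sampling.** The centering identity is standard; see [9, Section 2.3.1]. Agapiou et al. [9, Theorem 2.1] give a mean squared error bound that is of order $R/N$ in our setting. Cardoso et al. [10, Theorem 8] give a scalar high-probability bound whose sample size is quadratic in the ratio of the largest weight to the mean weight. Theorem 2 combines linear dependence on $R$ with an exponential, dimension-free tail. Its convexity step amounts to replacing a weight by an accept/reject decision, a familiar link between importance and rejection sampling [11].

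**Inexact Gradient Descent.** The randomized output in Theorem 3 is from [12]. The reduction to an event of small relative error is from [13] and is also used in [2]. Descent under relative error goes back to Polyak [14], and [15, Section 3.7] treats steps up to $1/M$. We check it on the whole range of steps allowed in [2].

## 6 Conclusion

The sample complexity theorem for PS-CD follows from centering, one convexity inequality and Markov's inequality. A second use of convexity gives the optimal factor $e^{2\gamma K}$, and expanding a square gives the convergence theorem without its noise term. Like the results of [2], ours assume exact independent samples from the model and do not account for MCMC error.

## Appendix A: Proofs for Section 3

### A.1 Proof for Lemma 1

Write $s=au$ with $a=\|s\|$ and $\|u\|=1$, and put $\tau=\langle u,Y\rangle/\lambda\in[-1,1]$. Then

$$
\|s+Y\|^2\le a^2+2a\lambda\tau+\lambda^2=\tfrac{1+\tau}2(a+\lambda)^2+\tfrac{1-\tau}2(a-\lambda)^2 .
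$$

The function $\cosh\sqrt z=\sum_{k\ge0}z^k/(2k)!$ is increasing and convex on $[0,\infty)$, so

$$
\cosh\|s+Y\|\le\tfrac{1+\tau}2\cosh(a+\lambda)+\tfrac{1-\tau}2\cosh(a-\lambda).
$$

Since $\mathbb E\tau=0$, the right side has expectation $\cosh a\cosh\lambda$. ∎

### A.2 Proof for Theorem 1

Let $\nu$ be $p$ or $q_\theta$, with samples $x_1,\dots,x_N$ and empirical distribution $\nu^N$. Put

$$
\lambda=\frac{\epsilon}{4LR},\qquad S_n=\sum_{i=1}^n\frac{\lambda}{2L}\,w(x_i)\bigl(f(x_i)-\mu(\nu)\bigr).
$$

The summands are independent, have norm at most $\lambda$, and have mean zero by the definition of $\mu(\nu)$. Applying Lemma 1 conditionally on $S_{n-1}$, for $n=N,\dots,1$, gives

$$
\mathbb E\cosh\|S_N\|\le(\cosh\lambda)^N\le e^{N\lambda^2/2},
$$

where the last step uses $(2k)!\ge2^kk!$. By the definition of $\mu(\nu^N)$,

$$
S_N=\frac{\lambda}{2L}\Bigl(\sum_{i=1}^Nw(x_i)\Bigr)\bigl(\mu(\nu^N)-\mu(\nu)\bigr).\tag{3}
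$$

The weights sum to at least $N/R$. So $\|\mu(\nu^N)-\mu(\nu)\|>\epsilon/2$ forces $\|S_N\|>N\lambda^2$, and hence $\cosh\|S_N\|>\frac12e^{N\lambda^2}$. By Markov's inequality, this has probability at most $2e^{-N\lambda^2/2}$.

If $\|\widehat g-g\|>\epsilon$, then one of the two weighted means has error above $\epsilon/2$. Therefore

$$
\mathbb P\bigl(\|\widehat g-g\|>\epsilon\bigr)\le4e^{-N\lambda^2/2}=4\exp\Bigl(-\frac{N\epsilon^2}{32L^2R^2}\Bigr).\qquad∎
$$

## Appendix B: Proofs for Section 4

### B.1 Proof for Theorem 2

The error never exceeds $4L$, so we may assume $\lambda:=\epsilon/(4L)\le1$. For $\nu\in\{p,q_\theta\}$, put $y(x)=\frac{\lambda}{2L}(f(x)-\mu(\nu))$, so that $\|y\|\le\lambda$. Define

$$
S_n=\sum_{i=1}^nw(x_i)y(x_i),\qquad W_n=\sum_{i=1}^nw(x_i),\qquad\Phi_n=e^{-\lambda^2W_n}\cosh\|S_n\| .
$$

Identity (3) holds with this $\lambda$ too. Thus $\|\mu(\nu^N)-\mu(\nu)\|>\epsilon/2$ forces $\|S_N\|>\lambda^2W_N$, and hence $\Phi_N>1/2$.

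For fixed vectors $s$ and $y$, the function

$$
t\ \mapsto\ e^{-\lambda^2t}\cosh\|s+ty\|=\max_{\|u\|=1}\tfrac12\Bigl(e^{\langle u,s+ty\rangle-\lambda^2t}+e^{-\langle u,s+ty\rangle-\lambda^2t}\Bigr)
$$

is a maximum of convex functions, so it is convex. At $t=w\in[0,1]$ this gives

$$
e^{-\lambda^2w}\cosh\|s+wy\|\le(1-w)\cosh\|s\|+w\,e^{-\lambda^2}\cosh\|s+y\| .
$$

Let $\kappa=\mathbb E_\nu w\ge1/R$. Under the probability measure $w\,d\nu/\kappa$, the vector $y(x)$ has mean zero. Integrate the last inequality against $\nu$, and apply Lemma 1 under that measure:

$$
\begin{aligned}
\mathbb E_\nu\bigl[e^{-\lambda^2w}\cosh\|s+wy\|\bigr]
&\le\bigl(1-\kappa+\kappa e^{-\lambda^2}\cosh\lambda\bigr)\cosh\|s\|\\
&\le\bigl(1-\kappa(1-e^{-\lambda^2/2})\bigr)\cosh\|s\|\\
&\le e^{-\lambda^2/(3R)}\cosh\|s\| .
\end{aligned}
$$

The last step uses $1-e^{-z}\ge z/(1+z)\ge2z/3$ for $0\le z\le1/2$.

Conditioning on the first $n-1$ samples and taking $s=S_{n-1}$ yields $\mathbb E\Phi_n\le e^{-\lambda^2/(3R)}\,\mathbb E\Phi_{n-1}$. Since $\Phi_0=1$, Markov's inequality gives

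$$
\mathbb P(\Phi_N>1/2)\le2e^{-N\lambda^2/(3R)}=2\exp\Bigl(-\frac{N\epsilon^2}{48L^2R}\Bigr).
$$

Adding the bounds for the two choices of $\nu$ completes the proof. ∎

### B.2 Proof for Proposition 1

Take $\mathcal X=[0,1]$ and $A=[0,7/8]$. Let $\sigma$ equal $1$ on $A$ and $-1$ elsewhere. The model $E_\theta=L\theta\sigma$, with $|\theta|<K/L$, satisfies Assumption 1 and has $f=L\sigma$. At $\theta=-K'/L$, a point of $A$ has $\rho=e^{2\gamma K'}$ times the weight of a point outside $A$.

Choose a density $p$ with $p(A)=1/(1+\rho)$, so that $\mu(p)=0$. With probability $(1+1/\rho)^{-N}\ge e^{-N/\rho}$, no data sample lies in $A$. In that case $\mu(p^N)=-L$.

The energy is lower on $A$, so $q_\theta(A^c)\le1/8$. By Markov's inequality, with probability at least $1/2$, fewer than a quarter of the model samples lie outside $A$. Those samples carry the smaller weight, so in that case $\mu(q_\theta^N)>L/2$.

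The two events are independent. When both occur,

$$
\widehat g-g=-L-\mu(q_\theta^N)+\mu(q_\theta)<-L-L/2+L=-L/2 .\qquad∎
$$

### B.3 Proof for Theorem 3

Apply Theorem 1 conditionally on the past, with accuracy $\alpha\|g_t\|$ and failure probability $\delta/T$. By a union bound, with probability at least $1-\delta$ the errors $e_t=\widehat g_t-g_t$ satisfy $\|e_t\|\le\alpha\|g_t\|$ for all $t\le T$. We work on this event.

Fix $t$ and put $h=M\eta_t\in(0,2(1-\alpha))$. We have

$$
2|1-h|+\alpha h\le2 .
$$

Indeed, for $h\le1$ the left side is $2-(2-\alpha)h$. For $h>1$ it is $(2+\alpha)h-2<2-2\alpha-2\alpha^2$.

Integrating the $M$-Lipschitz gradient along the step gives the first line below, and Cauchy–Schwarz gives the third:

$$
\begin{aligned}
\frac2{\eta_t}\bigl(\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})\bigr)
&\ge2\langle g_t,g_t+e_t\rangle-h\|g_t+e_t\|^2\\
&=(2-h)\|g_t\|^2+2(1-h)\langle g_t,e_t\rangle-h\|e_t\|^2\\
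&\ge\bigl(2-h-\alpha(2|1-h|+\alpha h)\bigr)\|g_t\|^2\\
&\ge(2-h-2\alpha)\|g_t\|^2 .
\end{aligned}
$$

Multiplying by $\eta_t$ and summing over $t$ yields $\sum_tc_t\|g_t\|^2\le2\Delta$. Dividing by $\sum_tc_t>0$ proves the theorem. ∎
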